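# Patched Attention Resolves $P^2$ Modes with $P$ Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

Patching makes attention affordable by replacing grid points with $P$ patches as tokens. In the continuum formulation of Calvello, Kovachki, Levine and Stuart, each token is a function and the scores are $L^2$ inner products. We determine what this mechanism can resolve. After a set-up of logarithmic depth, a bounded number of layers of bounded width convolves two functions on $P^2$ Fourier modes. We deduce a scaling law for the periodic Darcy problem with $C^s$ data, $s\ge1$. With $P$ patches and $S\gtrsim\log P$ parameters, the best worst-case $L^2$ error of a patched transformer with pointwise weights is of exact order $(P^2S)^{-(s+1)/d}$. The lower bound holds for every depth, width, number of heads and choice of weights. The vision transformer, and the two patched neural operators of Calvello et al., cannot do better than $(PS)^{-(s+1)/d}$. Removing the Fourier layers from the latter two therefore squares the effective number of patches. We also settle the universal approximation question for these architectures.

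## 1 Introduction

Attention (Vaswani et al., 2017) compares every pair of tokens, so on a grid with $N$ points one layer costs order $N^2$ operations. The vision transformer (ViT) of Dosovitskiy et al. (2021) lowers this cost by cutting the domain into $P$ patches and compressing each patch to a vector. Calvello et al. (2025) gave a function space version in which each token remains a function on its patch. One layer then costs order $NP$ operations, and its parameter count depends on neither $N$ nor $P$.

They built two architectures from this mechanism, the ViT neural operator (ViTNO) and the Fourier attention neural operator (FANO). They observed favorable trade-offs between cost and accuracy, and left the approximation theory of both open. Their universality theorem concerns unpatched attention and sets the query and key weights to zero.

The question behind those experiments is how much accuracy $P$ patches and $S$ parameters can buy. A count of tokens suggests that a narrow network resolves about $P$ degrees of freedom. Patching would then save work only by giving up resolution or adding parameters. We show that for function-valued tokens the right count is $P^2$, the number of entries of the attention matrix.

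To see why, let $P=p^d$ and write a point of $[0,1)^d$ as $x=(j+y)/p$, with patch index $j$ and offset $y\in[0,1)^d$. Put $v_j(y)=v(x)$ and $e(t)=\exp(2\pi i t)$. The Fourier coefficients of $v$ satisfy

$$
\widehat v(l+pk)=\int \widetilde v_l(y)\,e(-k\cdot y)\,dy,\qquad
\widetilde v_l(y):=\frac{e(-l\cdot y/p)}{P}\sum_j e(-l\cdot j/p)\,v_j(y).
\tag{1}
$$

The integral is the attention score between a query $\widetilde v_l$ held by patch $l$ and a key $e(-k\cdot y)$ held by patch $k$. A single complex channel thus places $P^2$ Fourier coefficients in the score matrix.

We turn this observation into a sharp theorem for the simplest patched architecture, in which every learned linear map acts pointwise. For the Darcy problem with $C^s$ data its best error is

$$
\mathcal E(P,S)\asymp (P^2S)^{-(s+1)/d}\qquad\text{whenever } S\ge C\log P .
\tag{2}
$$

There is no logarithmic gap between the upper and lower bounds.

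### 1.1 Literature Review

**Transformers for Operator Learning.** The closest work is Calvello et al. (2025), whose universality proof rests on the averaging neural operator of Lanthaler et al. (2023). Further universality theorems cover cross-attention (Calvello et al., 2026) and transformers acting on graph measures (Furuya et al., 2026). Yan et al. (2026) give approximation and generalization rates for general Hölder operators. Leibovici et al. (2026) extend patched attention to parametrized surfaces. The same pattern of scores appears as tied row attention in Rao et al. (2021). We know of no earlier sharp rate for attention with function-valued tokens.

**Rates for Elliptic Problems.** General operator classes suffer from a curse of parametric complexity (Lanthaler and Stuart, 2023), so good rates must exploit the equation. Kovachki et al. (2021) treat periodic Darcy flow by letting a Fourier neural operator emulate a Fourier–Galerkin solver. We follow that strategy. Their networks have parameters for every resolved mode, whereas ours resolve order $P^2$ modes with $O(\log P)$ parameters. Marcati and Schwab (2023) obtain operator networks of polylogarithmic size when the data are analytic.

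**Transformers as Parallel Computers.** Sanford et al. (2024) and Merrill and Sabharwal (2025) relate transformers of logarithmic depth to parallel algorithms, with tokens serving as processors or storage. Giannou et al. (2023) multiply matrices by linearizing the softmax, at a width that grows with the matrix size. We borrow this linearization. Passing through layer normalization, and multiplying with a smooth activation, are also known devices (Pinkus, 1999; Akyürek et al., 2023).

**Classical Ingredients.** Identity (1) is the Zak transform, or in discrete form the four-step fast Fourier transform (Bailey, 1990). It also underlies Monarch matrices (Dao et al., 2022). Our solver combines a Fourier version of the preconditioner of Bramble et al. (1990) with nested iteration (Hackbusch, 1985). The lower bound uses the Borsuk–Ulam theorem as in DeVore et al. (1989), with the parametrization of Hobby and Rice (1965).

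### 1.2 Contributions and Outline

1. We show that patched attention of bounded width executes any algorithm made of pointwise products and convolutions, at a rate of $P^2$ modes per layer (Theorem 3).
2. We prove the law (2), and its analogue for the pressure gradient at every smoothness $s>0$ (Theorem 5).
3. We prove that ViT, ViTNO and FANO obey a lower bound with $PS$ in place of $P^2S$ (Theorem 5).
4. We give a network with $O(\log P)$ parameters whose weights work on all sufficiently fine grids, and identify the number of patches that minimizes cost (Theorem 8 and Corollary 9).
5. We show that FANO is universal in the supremum norm, while ViTNO is universal in $L^q$ for $q<\infty$ but not in the supremum norm (Theorem 10).

Section 2 describes the architectures. Section 3 contains contribution 1, Section 4 contains contributions 2–4, and Section 5 contains contribution 5. The longer proofs are in the appendices. All results concern approximation, and we make no claim about training.

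### 1.3 Notation

Let $d\ge2$ and identify $D=[0,1)^d$ with the torus. Fix an integer $p\ge2$, and let $P=p^d$ and $J=\{0,\dots,p-1\}^d$. We write $\mathbb E_k$ for the average over $k\in J$.

For functions of the offset we use the bilinear pairing $\langle\phi,\psi\rangle=\int\phi\cdot\psi\,d\nu$. Here $\nu$ is Lebesgue measure on $[0,1)^d$, unless we say that we work *on a grid*. In that case $\nu$ is the uniform probability measure on $\{0,1/m,\dots,1-1/m\}^d$, so that $D$ carries $N=(pm)^d$ points.

A trigonometric polynomial has degree at most $n$ if its frequencies satisfy $|\xi|_\infty\le n$. Positive constants $c,C$ may change from line to line. They never depend on $P$, $S$, $N$ or the accuracy.

## 2 Patched Transformer Neural Operators

We recall the mechanism of Calvello et al. (2025). Their inner product differs from ours by a factor $1/P$, which can be absorbed into the query weights.

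**Definition 1 (Patched Self-Attention).** Let $v:D\to\mathbb R^w$, and let $\mathsf Q,\mathsf K,\mathsf V$ be linear maps acting on functions of the offset. Then

$$
\mathsf A(v)_j=\sum_{k\in J}\pi_{jk}\,\mathsf Vv_k,\qquad
\pi_{jk}=\frac{\exp\langle \mathsf Qv_j,\mathsf Kv_k\rangle}{\sum_{l\in J}\exp\langle \mathsf Qv_j,\mathsf Kv_l\rangle}.
$$

A network first lifts the pair (input, $x$) linearly to $w$ channels. It then applies $L$ encoder layers

$$
\begin{aligned}
v&\leftarrow \mathsf{LN}\big(W_1v+W_0(\mathsf A^1(v),\dots,\mathsf A^H(v))\big),\\
v&\leftarrow \mathsf{LN}\big(W_2v+W_3\,\sigma(W_4v+b_1)+b_2\big),
\end{aligned}
\tag{3}
$$

and ends with a pointwise linear projection. There are $H\le w$ heads, and the $W_i$ are $w\times w$ matrices applied pointwise. Layer normalization $\mathsf{LN}$ subtracts the channel mean, divides by $(\text{channel variance}+\epsilon_0)^{1/2}$ for a fixed $\epsilon_0>0$, and applies a learned gain and bias. As in their universality theorem, $\sigma$ is smooth and not a polynomial. The *size* $S$ is the total number of parameters.

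The architectures differ in two places.

| Architecture | Lifting | $\mathsf Q,\mathsf K,\mathsf V$ |
|---|---|---|
| ViTNO | Fourier multiplier on each patch | pointwise matrices |
| FANO | pointwise matrix | Fourier multipliers on each patch |
| PTNO | pointwise matrix | pointwise matrices |

Each Fourier multiplier retains $k_{\max}$ modes and has one learned matrix per mode. The third row, which we call the *pointwise patched transformer neural operator* (PTNO), joins the lifting of FANO to the encoder of ViTNO. It has no Fourier layer, and its size is of order $Lw^2$.

By a ViT of size $S$ we mean any model that sees each patch only through at most $S$ continuous linear functionals.

## 3 Fourier Analysis by Patched Attention

**Definition 2 (Spectral Program).** A spectral program acts on $R$ registers, each holding a complex function on $D$. Initially they hold the components of the input, the functions $e(x_1),\dots,e(x_d)$, and zeros. The program is a finite list of instructions of three kinds:

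1. $X\leftarrow$ an affine combination of registers and their conjugates, at cost $1$;
2. $X\leftarrow YZ$, at cost $1$;
3. $X\leftarrow Y*Z$, where $Y$ is a trigonometric polynomial of degree at most a prescribed $n$, at cost $1+n^d/P^2$.

The output consists of the real parts of designated registers. On a grid, the convolution integral is replaced by the grid average. The program is *bounded by $B$* on an input if all its coefficients and register values have modulus at most $B$.

**Theorem 3.** *Let a spectral program have $R$ registers and total cost $T$. Let $B\ge2$ and $0<\eta<1$. There is a PTNO with one head, width at most $C$ and depth at most*

$$C\big(T+\log(BP/\eta)\big),\qquad C=C(d,R),$$

*whose output is uniformly within $\eta$ of the program's output, for every input on which the program is bounded by $B$. The same weights have this property on every grid with $pm\ge2(n+p^2)$, where $n$ is the largest prescribed degree.*

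The proof is in Appendix A.

**Remark 4.** Both factors of a convolution may depend on the input. Moreover, convolution multiplies Fourier symbols, so the network can do arithmetic on $P^2$ symbol values at once. It can therefore compute a multiplier from a formula, where a Fourier neural operator stores one parameter for each mode.

## 4 Approximation of the Darcy Solution Operator

### 4.1 The Sharp Rate

We consider the periodic problem

$$
-\nabla\cdot(a\nabla u)=f,\qquad \int_D u=0 .
$$

Fix $s>0$ and $\varrho>0$, and let

$$
\mathcal K_s=\Big\{(a,f):\ \|\log a\|_{C^s}\le\varrho,\ \ \|f\|_{C^s}\le1,\ \ \int_Df=0\Big\}.
$$

The target is $\nabla^\mu u$, where $\mu=0$ gives the pressure and $\mu=1$ its gradient. For each architecture define

$$
\mathcal E(P,S)=\inf_{\mathsf G}\ \sup_{(a,f)\in\mathcal K_s}\|\mathsf G(a,f)-\nabla^\mu u\|_{L^2}.
$$

The infimum is over all networks with $P$ patches and size at most $S$. Depth, width, heads, retained modes and weights are otherwise unrestricted.

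**Theorem 5.** *Let $\mu\in\{0,1\}$ and $s>0$, with $s\ge1$ if $\mu=0$. Put $r=s+1-\mu$. There are constants $c,C$, depending only on $d,s,\varrho$, such that for all $p\ge2$ and $S\ge C\log P$,*

$$
c\,(P^2S)^{-r/d}\ \le\ \mathcal E_{\rm PTNO}(P,S)\ \le\ C\,(P^2S)^{-r/d}.
\tag{4}
$$

*The upper bound is attained with one head and bounded width. For ViT, ViTNO and FANO, and every $S$,*

$$
\mathcal E(P,S)\ \ge\ c\,(PS)^{-r/d}.
\tag{5}
$$

The upper bound is proved in Appendix B. Both lower bounds come from counting how many numbers can pass between different offsets.

### 4.2 Bandwidth

**Definition 6.** An operator $\mathsf G$ has *bandwidth* at most $\beta$ if there is a map $\Sigma:\mathcal K_s\to\mathbb R^\beta$, continuous for the supremum norm, with the following property. The value $\mathsf G(a,f)_j(y)$ is determined by $j$, $y$, $\Sigma(a,f)$ and the values $(a_k(y),f_k(y))_{k\in J}$.

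**Theorem 7.** *If $\mathsf G$ has bandwidth at most $\beta$, then*

$$
\sup_{(a,f)\in\mathcal K_s}\|\mathsf G(a,f)-\nabla^\mu u\|_{L^2}\ge c\,(\beta+P)^{-r/d}.
$$

The proof is in Appendix C.

**Proof of the lower bounds in Theorem 5.** For a PTNO, let $\Sigma$ list the matrices $(\pi_{jk})$ of all heads and layers. They depend continuously on the input. Once they are fixed, every operation in (3) acts on each offset separately. Hence $\beta\le LHP^2\le SP^2$.

For FANO, let $\Sigma$ list the retained Fourier coefficients of every channel, on every patch, at the entrance to every layer. These determine all attention outputs, and the remaining operations are pointwise. Hence $\beta\le2Lwk_{\max}P\le2SP$.

A ViTNO sees its two input channels only through their retained Fourier coefficients, so $\beta\le4k_{\max}P\le4SP$. A ViT has $\beta\le SP$. Theorem 7 now gives both bounds. ∎

The weaker law (5) is caused by the mode truncation. Suppose a pointwise matrix is added to the lifting of ViTNO, or to the maps $\mathsf Q,\mathsf K,\mathsf V$ of FANO. The resulting class contains the PTNO and has bandwidth at most $CSP^2$, so it obeys (4).

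### 4.3 Cost and Accuracy

**Theorem 8.** *For every $p\ge2$ there is a PTNO of bounded width and depth $O(\log P)$ with the following two properties.*

1. *Let $a,f$ be measurable, with $|\log a|\le\varrho$, $|f|\le1$ and $\int f=0$. The output is uniformly within $P^{-2(s+1)/d}$ of $(\widetilde u,\nabla\widetilde u)$, where $\widetilde u$ is the Fourier–Galerkin solution of a degree between $p^2/2$ and $p^2$.*
2. *Let $(a,f)\in\mathcal K_s$, and evaluate the same network on any grid with $N\ge4^dP^2$ points. The same estimate holds at the grid points, for a trigonometric polynomial $\widetilde u$ with $\|\nabla(\widetilde u-u)\|_{L^2}\le CP^{-2s/d}$.*

The proof is in Appendix B. Part 1 includes piecewise constant coefficients. It also bounds the jumps of the output across patch boundaries by $2P^{-2(s+1)/d}$.

On a grid, the attention layers of a PTNO cost order $LwP$ operations per grid point.

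**Corollary 9.** *Let $\mu=1$, let $\varepsilon$ be small, and put $M=\varepsilon^{-d/s}$.*

1. *Error $\varepsilon$ is attained by a PTNO with $P\asymp\sqrt M$ and $S=O(\log M)$. It can be evaluated, in the sense of Theorem 8, on $N\asymp M$ points in $O(M^{3/2}\log M)$ operations.*
2. *Every PTNO with error at most $\varepsilon$ has $LwP\ge c\sqrt M$.*
3. *Every ViT, ViTNO or FANO with error at most $\varepsilon$ has $PS\ge cM$.*

**Proof.** Part 1 follows from Theorem 8 and the Galerkin estimate (10) below. Theorem 7 gives $LHP^2\ge cM$, and $(LwP)^2\ge LHP^2$, which proves part 2. Part 3 is (5). ∎

Thus $P\asymp\sqrt N$, with about as many patches as points in a patch, minimizes the attention cost per grid point up to a logarithm. At this number of patches the other three architectures need at least order $\sqrt M$ parameters, against $O(\log M)$ for the PTNO. With $O(\log M)$ parameters they need at least order $M/\log M$ patches, which is nearly one per grid point.

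## 5 Universal Approximation by Patched Transformers

We now answer the universality question of Calvello et al. (2025), for a fixed number of patches and with layer normalization included. As in Lanthaler et al. (2023), averaging is the only nonlocal operation needed here.

**Theorem 10.** *Let $\mathcal K\subset C([0,1]^d;\mathbb R^{d_u})$ be compact and let $\mathsf G^\dagger:\mathcal K\to C([0,1]^d;\mathbb R^{d_z})$ be continuous. Fix $p\ge2$. Uniformly on $\mathcal K$, and at a width depending only on $d,d_u,d_z$, the operator $\mathsf G^\dagger$ is*

1. *a limit of PTNOs, and of FANOs, in the supremum norm;*
2. *a limit of ViTNOs in $L^q$, for every $1\le q<\infty$.*

*Part 2 fails in the supremum norm.*

**Proof.** The coordinates $x_i$ and the moments $\int v_i(z)z^\alpha dz$ separate the points $(v,x)$ of $\mathcal K\times[0,1]^d$. By the Stone–Weierstrass theorem, $\mathsf G^\dagger(v)(x)$ is a uniform limit of polynomials in these quantities.

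Such a polynomial can be evaluated one monomial at a time, with boundedly many registers, using affine maps, products and the mean over $D$. Lemma 11 below provides all three for the PTNO. Its construction of affine maps and products also applies to FANO. There the mean is given by a head with $\mathsf Q=\mathsf K=0$ whose $\mathsf V$ keeps only the zero mode.

For ViTNO, let the lifting take Fejér means of $(v,x)$ on each patch. These are uniformly bounded and converge to $(v,x)$ in $L^q$, uniformly on $\mathcal K$. To form means, Lemma 11 uses the position only through $x-\mathbb E_k[x_k]$, which the Fejér mean leaves unchanged. So the encoder evaluates the same polynomial on the Fejér means, and the result converges in $L^q$.

Finally, every lifted channel of a ViTNO is a continuous periodic function of $y$, and (3) preserves this property. The output therefore has equal limits on opposite faces of a patch. Its supremum distance from the function $x\mapsto x_1$ is at least $1/(2p)$. ∎

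## 6 Conclusions

With function-valued tokens, each entry of the attention matrix can carry one degree of freedom, and Theorem 7 shows that it can carry no more. This determines the joint dependence of the Darcy error on patches and parameters up to constants. It also suggests two design rules: keep an untruncated path into the scores and values, and use about $\sqrt N$ patches. The following questions remain.

1. The constructed weights are large, because they come from difference quotients. We do not know whether training finds the mechanism (1).
2. The upper bound uses periodicity. Dirichlet problems on general domains need a different solver.
3. For ViT, ViTNO and FANO we have proved only the lower bound (5).
4. We do not know whether the condition $S\gtrsim\log P$ is necessary for (4).

## Appendix A. Proof of the Emulation Theorem

### A.1 Patch Programs

A *patch program* acts on real registers $X_j(y)$, which initially hold the input, the position $x$, and zeros. Its instructions are affine combinations, pointwise products, and

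$$
X_j\leftarrow\mathbb E_k\big[\langle Q_j,K_k\rangle\,\langle Q'_j,K'_k\rangle\,V_k\big],
\tag{6}
$$

where $Q,K,Q',K',V$ are registers. Taking $Q'=K'=1$ removes the second factor. By multilinearity, complex registers can be used at the price of a constant factor.

**Lemma 11.** *A patch program with $R$ registers and $T\ge1$ instructions is a limit of PTNOs with one head, width at most $R+C$ and depth at most $CT$. The convergence is in the supremum norm, uniformly over bounded sets of inputs and over $\nu$.*

**Proof.** Call a map of the registers *$L$-realizable* if it is a limit, in this sense, of encoders with $L$ layers. We allow a bounded number of scratch channels. A limit of $L$-realizable maps is $L$-realizable. All maps below are bounded and Lipschitz on bounded sets, uniformly in $\nu$, so depths add under composition.

*Normalization.* Reserve one channel that is never read. In either line of (3), choose its weights so that the argument $z$ of $\mathsf{LN}$ has channel mean zero. Multiply the outer weights and bias by $\delta$, and take gain $\sqrt{\epsilon_0}/\delta$ and zero normalization bias. The result is

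$$z\,\big(1+\delta^2\operatorname{var}(z)/\epsilon_0\big)^{-1/2}\longrightarrow z\qquad(\delta\to0).$$

We may therefore omit $\mathsf{LN}$. Either line of (3) can then be the identity, and affine instructions take one layer.

*Products.* Choose $b$ with $\sigma''(b)\ne0$. Locally uniformly in $t$,

$$
\frac{\sigma(b+\delta t)+\sigma(b-\delta t)-2\sigma(b)}{\delta^2\sigma''(b)}\longrightarrow t^2 .
$$

Since $4YZ=(Y+Z)^2-(Y-Z)^2$, products are $1$-realizable.

*Derivatives of the softmax.* Let $g_{jk}=\langle Q_j,K_k\rangle$, where $Q,K$ may have two components. For any fixed $t$, one head computes

$$
\alpha_j(t)=\frac{\mathbb E_k[\exp(tg_{jk})V_k]}{\mathbb E_k[\exp(tg_{jk})]}.
$$

Its derivatives in $t$ are bounded uniformly on bounded sets of registers. By difference quotients, $\alpha(0)$, $\alpha'(0)$ and $\alpha''(0)$ are $C$-realizable. Write $\bar g_j=\mathbb E_k[g_{jk}]$. Multiplying by the denominator and differentiating gives

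$$
\begin{aligned}
\mathbb E_k[V_k]&=\alpha_j(0),\\
\mathbb E_k[g_{jk}V_k]&=\alpha_j'(0)+\bar g_j\,\alpha_j(0),\\
\mathbb E_k[g_{jk}^2V_k]&=\alpha_j''(0)+2\bar g_j\,\alpha_j'(0)+\mathbb E_k[g_{jk}^2]\,\alpha_j(0).
\end{aligned}
\tag{7}
$$

It remains to recover $\bar g_j$ and $\mathbb E_k[g_{jk}^2]$.

*Patch indices and patch means.* Subtract from the position register its average over patches. This gives $(j-\mathbb E_k[k])/p$. Hence $j$ and $y=px-j$ are available after boundedly many layers.

Let $\omega_j$ be the first coordinate of $j$, normalized to have mean zero and variance one over $J$. This is possible because $p\ge2$. With $Q=X$ and $K=V=\omega$ we get $\alpha_j'(0)=\langle X_j,1\rangle$. Applied to a product, this gives $\langle X_j,Y_j\rangle$ for any two registers.

*Conclusion.* We obtain $\bar g_j=\langle Q_j,\mathbb E_k[K_k]\rangle$, and so the second line of (7). That line gives

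$$\mathbb E_k[g_{jk}^2]=\big\langle Q_j,\mathbb E_k[g_{jk}K_k]\big\rangle,$$

and so the third line. Finally, apply the third line with queries $(Q,\pm Q')$ and keys $(K,K')$. The difference of the two results is four times (6). ∎

### A.2 Convolution

We call the following $3d+2$ registers the *tables*:

$$
e(x_i),\quad e(py_i),\quad e(-y_i-j_i/p)\quad(1\le i\le d),\qquad e(j\cdot y),\qquad e(j\cdot y/p).
\tag{8}
$$

**Lemma 12.** *Suppose the tables are given. After $O(\log P)$ instructions, performed once, a patch program can compute any convolution of Definition 2 in $O(1+n^d/P^2)$ instructions, with boundedly many extra registers. The same program is correct on every grid with $pm\ge2(n+p^2)$.*

**Proof.** Put $E_j(y)=e(j\cdot y)$ and

$$
F_j(y)=\sum_{l\in J}e\big(-l\cdot(y+j/p)\big)=\prod_{i=1}^d\big(1+z_i+\dots+z_i^{p-1}\big),\qquad z_i=e(-y_i-j_i/p).
$$

The sums $G_t=1+\dots+z^{t-1}$ satisfy $G_{2t}=G_t(1+z^t)$ and $G_{t+1}=G_t+z^t$. Following the binary expansion of $p$, we obtain $F$ in $O(\log P)$ instructions.

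The functions $e(l\cdot y)$, $l\in J$, are orthonormal for $\nu$. On a grid this holds because $m\ge p$. Therefore

$$
\langle E_l,F_j\rangle=e(-l\cdot j/p).
\tag{9}
$$

So one instruction (6) and one product turn $Y$ into the function $\widetilde Y$ of (1). We treat $Z$ in the same way.

Let $q=\lfloor n/p^2\rfloor+1$. For $\gamma\in\{-q,\dots,q-1\}^d$ put $E^\gamma_k(y)=e((k+p\gamma)\cdot y)$. By (1),

$$
\langle\widetilde Y_l,\overline{E^\gamma_k}\rangle=\widehat Y(l+pk+p^2\gamma),
$$

where on a grid $\widehat Y$ is the discrete Fourier coefficient.

Visit all $\gamma$ along a lattice path from $0$ of length $O(q^d)$. Each step updates $E^\gamma$ by one multiplication with some $e(\pm py_i)$. Using one instruction (6) for each $\gamma$, accumulate

$$
U_l=\sum_\gamma\sum_{k\in J}\langle\widetilde Y_l,\overline{E^\gamma_k}\rangle\,\langle\widetilde Z_l,\overline{E^\gamma_k}\rangle\,E^\gamma_k .
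$$

Multiply by $e(l\cdot y/p)$ and use the conjugate of (9). The result is

$$
\sum_{l\in J}e(l\cdot j/p)\,e(l\cdot y/p)\,U_l(y)=\sum_{\xi\in\Xi}\widehat Y(\xi)\widehat Z(\xi)\,e(\xi\cdot x),
\qquad \Xi=\{-p^2q,\dots,p^2q-1\}^d .
$$

Since $p^2q>n$, the set $\Xi$ contains every frequency of $Y$, so this is $Y*Z$. On a grid, the elements of $\Xi$ are distinct modulo $pm$, because $2p^2q\le2(n+p^2)\le pm$. The sum is then the discrete convolution. Finally, $q^d\le C(1+n^d/P^2)$. ∎

### A.3 Proof of Theorem 3

By Lemma 12, the spectral program is reproduced exactly by a patch program that is given the tables and has $T'\le C(T+\log P)$ instructions. Its coefficients and registers are bounded by $B_1=(2BP(T+1)/\eta)^C$.

On registers bounded by $2B_1$, every instruction is $B_1^C$-Lipschitz in the supremum norm, uniformly in $\nu$. By induction over the instructions, there is a constant $C_1$ such that errors of at most $B_1^{-C_1T'}$ in the tables change the output by at most $\eta/2$.

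Each table has the form $\exp(i\theta)$. The phase $\theta$ takes boundedly many instructions, given $j$ and $y$ from the proof of Lemma 11. It satisfies $|\theta|\le2\pi dp\le B_1$.

Choose an integer $t$ with $B_1^2\le2^t<2B_1^2$. Evaluate by Horner's rule the Taylor polynomial of degree $k\ge3$ of $\exp(i\theta/2^t)$. Its error is at most $B_1^{-k}$. After $t$ squarings, the distance from $\exp(i\theta)$ is at most

$$
2^t(1+B_1^{-k})^{2^t}B_1^{-k}\le6B_1^{2-k}.
$$

So $k=O(T')$ suffices, and the tables take $O(T'+\log B_1)$ instructions.

The complete patch program has $O(T+\log(BP/\eta))$ instructions and a number of registers depending only on $d$ and $R$. It does not depend on $\nu$. Lemma 11 provides a PTNO within $\eta/2$ of it. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 The Iteration

Let $\mathcal V_\ell$ be the space of real trigonometric polynomials of mean zero and degree at most $2^\ell$. Let $u_\ell\in\mathcal V_\ell$ be the Galerkin solution.

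On $\mathcal K_s$, standard elliptic regularity bounds $u$ in $H^{s+1}$ if $s$ is an integer, and in $C^{s+1}$ otherwise (Gilbarg and Trudinger, 2001). In both cases $\nabla u$ is within $C2^{-\ell s}$ of its Fourier truncation in $L^2$. Céa's lemma for $\mu=1$, and the Aubin–Nitsche argument for $\mu=0$ and $s\ge1$, give

$$
\|\nabla^\mu(u-u_\ell)\|_{L^2}\le C2^{-\ell r}.
\tag{10}
$$

Let $\mathcal D_t(x)=\sum_{|\xi|_\infty\le2^t}e(\xi\cdot x)$ be the Dirichlet kernel, and put

$$
\kappa_\ell=\sum_{t=0}^\ell4^{-t}(\mathcal D_t-1).
$$

For $0<|\xi|_\infty\le2^\ell$ we have $\tfrac14\le|\xi|_\infty^2\,\widehat\kappa_\ell(\xi)\le\tfrac43$. All other Fourier coefficients of $\kappa_\ell$ vanish. On $\mathcal V_\ell$ consider the iteration

$$
v\leftarrow v+\tau\,\kappa_\ell*\big(f+\nabla\cdot(a\nabla v)\big).
\tag{11}
$$

It fixes $u_\ell$, and its error operator is $\mathsf Ev=v+\tau\,\kappa_\ell*\nabla\cdot(a\nabla v)$.

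**Lemma 13.** *There are $\tau>0$ and $\vartheta\in(0,1)$, depending only on $d,\varrho$, such that for all $\ell$, $k$ and $v\in\mathcal V_\ell$,*

$$
\|\nabla^\mu\mathsf E^kv\|_{L^2}\le C(1+k)\,\vartheta^k\,\|\nabla^\mu v\|_{L^2}.
$$

*For $\mu=1$ this requires only $|\log a|\le\varrho$. For $\mu=0$ the constant also depends on $\|a\|_{C^1}$.*

**Proof.** Equip $\mathcal V_\ell$ with the inner product $(v,z)_\kappa=\sum_\xi\widehat v(\xi)\overline{\widehat z(\xi)}/\widehat\kappa_\ell(\xi)$. Its norm is equivalent to $\|\nabla v\|_{L^2}$, uniformly in $\ell$, and

$$
(\mathsf Ev,z)_\kappa=(v,z)_\kappa-\tau\int a\nabla v\cdot\nabla z .
$$

For a small constant $\tau$, the operator $\mathsf E$ is therefore self-adjoint with spectrum in $[0,\vartheta]$ for some $\vartheta<1$. This proves the case $\mu=1$.

For a partial derivative $\partial$ we have $\partial\mathsf E=\mathsf E\partial+\mathsf E'$, where $\mathsf E'v=\tau\kappa_\ell*\nabla\cdot((\partial a)\nabla v)$. The operator $\mathsf E'$ has $\kappa$-norm at most $C\|a\|_{C^1}$. From

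$$
\partial\mathsf E^k=\mathsf E^k\partial+\sum_{t<k}\mathsf E^t\,\mathsf E'\,\mathsf E^{k-1-t}
$$

we obtain $\|\mathsf E^kz\|_{H^2}\le C(1+k)\vartheta^k\|z\|_{H^2}$. The bounds on $\widehat\kappa_\ell$ also give

$$
\|v\|_{L^2}\asymp\sup_{0\ne z\in\mathcal V_\ell}\frac{(v,z)_\kappa}{\|z\|_{H^2}},
$$

where one direction is Cauchy–Schwarz and the other uses $z=\kappa_\ell*v$. The case $\mu=0$ follows by self-adjointness. ∎

**Lemma 14.** *A spectral program with boundedly many registers can pass from $\kappa_\ell$ to $\kappa_{\ell+1}$ at cost $O(1)$. It can apply (11) to the pair $(v,\nabla v)$ at cost $O(1+2^{\ell d}/P^2)$.*

**Proof.** For each coordinate $i$ keep

$$z_{t,i}=e(2^tx_i),\qquad h_{t,i}=\sum_{k=1}^{2^t}e(kx_i).$$

Both equal $e(x_i)$ at $t=0$, and

$$
z_{t+1,i}=z_{t,i}^2,\qquad h_{t+1,i}=h_{t,i}(1+z_{t,i}),\qquad \mathcal D_t=\prod_i\big(1+h_{t,i}+\overline{h_{t,i}}\big).
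$$

By the Leibniz rule, all derivatives of order at most two can be carried along at constant cost. For multi-indices $|\alpha|\le1$, the step (11) reads

$$
\partial^\alpha v\leftarrow\partial^\alpha v+\tau(\partial^\alpha\kappa_\ell)*f+\tau\sum_i(\partial^\alpha\partial_i\kappa_\ell)*(a\,\partial_iv).
$$

This uses boundedly many products and convolutions of degree $2^\ell$. ∎

### B.2 Proof of the Upper Bound in Theorem 5

Let $\ell_0=\lfloor\log_2p^2\rfloor$ and $\ell_1\ge\ell_0$. Starting from zero, apply (11) at level $\ell_0$. By Lemma 13, after $O(\log P)$ steps the iterate $v_{\ell_0}$ satisfies

$$\|\nabla^\mu(v_{\ell_0}-u_{\ell_0})\|_{L^2}\le2^{-\ell_0r}.$$

Choose a constant $k_0$ for which the factor in Lemma 13 is at most $2^{-r-1}$. For $\ell=\ell_0+1,\dots,\ell_1$, obtain $v_\ell$ from $v_{\ell-1}$ by $k_0$ steps at level $\ell$. Put $\delta_\ell=2^{\ell r}\|\nabla^\mu(v_\ell-u_\ell)\|_{L^2}$. Since $v_\ell-u_\ell=\mathsf E^{k_0}(v_{\ell-1}-u_\ell)$, estimate (10) gives

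$$
\delta_\ell\le\tfrac12\delta_{\ell-1}+C .
$$

Hence $\|\nabla^\mu(v_{\ell_1}-u)\|_{L^2}\le C2^{-\ell_1r}$.

For $\ell>\ell_0$ we have $2^{\ell d}>P^2$, so the costs of these levels form a geometric series. By Lemma 14, the whole program has cost

$$
T\le C\big(\log P+2^{\ell_1d}/P^2\big).
\tag{12}
$$

All iterates are bounded in $L^2$ and have degree at most $2^{\ell_1}$. The program is therefore bounded by $B=2^{C\ell_1}$ on $\mathcal K_s$.

Apply Theorem 3 with $\eta=2^{-\ell_1r}$. Then $\log(BP/\eta)\le C\ell_1$, which is also bounded by the right side of (12). We obtain a PTNO of bounded width, with size at most $C_2(\log P+2^{\ell_1d}/P^2)$ and error at most $C2^{-\ell_1r}$.

Given $S\ge2C_2\log P$, take the largest $\ell_1$ with $2^{\ell_1d}\le P^2S/(2C_2)$. Since $\log P>1$, we have $\ell_1\ge\ell_0$. The size is at most $S$ and the error is at most $C(P^2S)^{-r/d}$. ∎

### B.3 Proof of Theorem 8

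Use only level $\ell_0$, with $C\log P$ steps for a large constant $C$, and output $(v,\nabla v)$. Lemma 13 with $\mu=1$ needs no regularity of $a$. On $\mathcal V_{\ell_0}$, the supremum norm of $(v,\nabla v)$ is at most $CP\|\nabla v\|_{L^2}$. So the iteration error is uniformly at most $\frac12P^{-2(s+1)/d}$. Theorem 3, with $\eta$ equal to the same quantity, proves part 1.

In part 2 the grid has $pm\ge4p^2$ points per side, so Theorem 3 applies with the same weights. Let $\mathcal Q$ denote the grid average. It is exact on trigonometric polynomials of degree less than $pm$.

The program now performs (11) with $\int a\nabla v\cdot\nabla z$ and $\int fz$ replaced by $\mathcal Q(a\nabla v\cdot\nabla z)$ and $\mathcal Q(fz)$. On $\mathcal V_{\ell_0}$ we have $\mathcal Q(|\nabla v|^2)=\|\nabla v\|_{L^2}^2$. The case $\mu=1$ of Lemma 13 therefore holds unchanged, and the iteration converges at the same rate to the solution $\widetilde u$ of the quadrature Galerkin equations.

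By Jackson's theorem, $a$ and $f$ are uniformly within $C(pm)^{-s}$ of trigonometric polynomials of degree less than $pm/2$. For those polynomials both quadratures are exact on $\mathcal V_{\ell_0}$. Subtracting the two Galerkin equations gives, for all $z\in\mathcal V_{\ell_0}$,

$$
\big|\mathcal Q\big(a\nabla(\widetilde u-u_{\ell_0})\cdot\nabla z\big)\big|\le C(pm)^{-s}\|\nabla z\|_{L^2}.
$$

Take $z=\widetilde u-u_{\ell_0}$ and use (10). This yields $\|\nabla(\widetilde u-u)\|_{L^2}\le Cp^{-2s}=CP^{-2s/d}$. ∎

## Appendix C. Proof of the Bandwidth Theorem

We construct two inputs on which the outputs of $\mathsf G$ agree on a set $O$, and then show that the true solutions differ on $O$. We may assume $\beta\ge1$.

**Step 1: A family of coefficients.** Fix $f=c_0\sin(2\pi x_1)$, with $c_0>0$ chosen so that $\|f\|_{C^s}\le1$. The solution for $a=1$ is $u_*=f/(4\pi^2)$. It satisfies $\partial_1u_*\ge c$ on the slab $0\le x_1\le1/6$.

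Let $1/h$ be the smallest multiple of $6p$ with $h^{-d}\ge12\beta$. Then $h^{-d}\le C(\beta+P)$. Divide $D$ into cubes of side $h$. The slab contains $n=h^{-d}/6\ge2\beta$ of them, with centers $x^1,\dots,x^n$.

Fix a smooth nonzero $\phi\ge0$ supported in the open ball of radius $1/8$. For $t\in[-1,1]^n$ put

$$
b_t(x)=\delta h^s\sum_{i=1}^nt_i\,\phi\big((x-x^i)/h\big).
$$

Then $\|b_t\|_{C^s}\le C\delta$. So $(1\pm b_t,f)\in\mathcal K_s$ when $\delta$ is a sufficiently small constant.

Let $O$ be the set of points at distance at least $h/8$ from the centers of *all* the cubes in $D$. Every $b_t$ vanishes on $O$. Since $p$ divides $1/h$, membership of $O$ depends only on the offset $y$.

**Step 2: Two inputs with the same statistics.** Let $z$ lie on the unit sphere of $\mathbb R^{\beta+1}$. Split $[0,n]$ into consecutive intervals of lengths $nz_0^2,\dots,nz_\beta^2$. Consider the function equal to $\operatorname{sgn}z_k$ on the $k$th interval, and let $t_i(z)$ be its integral over $[i-1,i]$.

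The map $z\mapsto t(z)$ is continuous and odd. There are at most $\beta$ interior breakpoints, so at least $n-\beta\ge n/2$ coordinates of $t(z)$ equal $\pm1$.

By the Borsuk–Ulam theorem, the continuous map $z\mapsto\Sigma(1+b_{t(z)},f)\in\mathbb R^\beta$ takes the same value at some pair of antipodal points. Fix such a $z$ and write $b=b_{t(z)}$. By Definition 6, $\mathsf G(1+b,f)=\mathsf G(1-b,f)$ on $O$.

Let $u_\pm$ be the solutions for $a=1\pm b$, and put $v=u_+-u_-$. On one of these two inputs, the error of $\mathsf G$ is at least $\frac12\|\nabla^\mu v\|_{L^2(O)}$.

**Step 3: The solutions differ on $O$.** Subtracting the two equations gives, for smooth $\psi$,

$$
\int v\,\Delta\psi=\int b\,\nabla(u_++u_-)\cdot\nabla\psi .
$$

Let $\chi$ be smooth, equal to one on the ball of radius $1/4$, and supported in the open ball of radius $1/2$. Take

$$\psi_i(x)=(x-x^i)_1\,\chi\big((x-x^i)/h\big).$$

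With $B_i$ the ball of radius $h/8$ about $x^i$, we get

$$
I_i:=\int v\,\Delta\psi_i=\int_{B_i}b\,\partial_1(u_++u_-).
$$

The function $\Delta\psi_i$ has mean zero and $L^2$ norm at most $Ch^{d/2-1}$. It is supported in the annulus $A_i=\{h/4\le|x-x^i|<h/2\}\subset O$, which is connected because $d\ge2$. Cauchy–Schwarz, together with Poincaré's inequality on $A_i$ when $\mu=1$, gives

$$|I_i|\le Ch^{d/2-1+\mu}\|\nabla^\mu v\|_{L^2(A_i)}.$$

The annuli are disjoint, so

$$
\Big(\sum_iI_i^2\Big)^{1/2}\le Ch^{d/2-1+\mu}\,\|\nabla^\mu v\|_{L^2(O)}.
\tag{13}
$$

For a lower bound, write $I_i=2\int_{B_i}b\,\partial_1u_*+R_i$. When $|t_i|=1$, the first term has modulus at least $c\delta h^{s+d}$. This holds for at least $h^{-d}/12$ indices, so these terms have $\ell^2$ norm at least $c\delta h^{s+d/2}$. The remainders satisfy

$$
|R_i|\le C\delta h^{s+d/2}\,\|\nabla(u_++u_--2u_*)\|_{L^2(B_i)}.
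$$

The energy estimate gives $\|\nabla(u_\pm-u_*)\|_{L^2}\le C\|b\|_\infty\le C\delta$. Hence the $R_i$ have $\ell^2$ norm at most $C\delta^2h^{s+d/2}$.

Fix $\delta$ small, independently of $h$. The left side of (13) is then at least $ch^{s+d/2}$, and so

$$
\|\nabla^\mu v\|_{L^2(O)}\ge c\,h^{s+1-\mu}\ge c\,(\beta+P)^{-r/d}.
$$

Together with Step 2, this proves Theorem 7. ∎
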